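# The Cost of an Arbitrary Privacy Unit in Gaussian Mean Estimation and Sub-Gaussian Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differential privacy (DP) when the sets of examples to be protected form an arbitrary public family. The sets may overlap and may be exponentially many, as happens when examples have several owners or ownership is uncertain. We define the *cover complexity* of the family and show that it governs the optimal error of two tasks with independent examples: Gaussian mean estimation, and smooth convex optimization with sub-Gaussian gradient noise. For constant $\varepsilon$ and sufficiently small inverse-polynomial $\delta$, our upper and lower bounds match for every family and every dimension $d$, up to polylogarithmic factors in the error and in $\varepsilon$. The slack in $\varepsilon$ disappears when privacy inflates the non-private error by less than $\sqrt d/\mathrm{polylog}$. The algorithm, for which we claim no computational efficiency, keeps a subset of the data, encloses each protected set in a container, and calibrates its noise to the gradient diversity inside containers. The lower bound rests on a duality: a family either has good containers or admits an attack on every accurate algorithm.

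## 1 Introduction

A differential privacy guarantee [10] begins with a choice of what to protect. For models fine-tuned on personal text, one example is usually too small a unit, and the standard remedy is to protect all examples of a user at once [6, 7]. The theory is well developed when users partition the dataset in a known way. With $k$ independent examples per user, the error due to privacy is then about $\sqrt k$ times its example-level value [3, 18, 21].

Data often comes without such a partition. A message belongs to both its sender and its recipient. An account may be shared by a household. Some of a person's examples may be filed under other names. In each case the sets that need protection overlap, and in the last two cases there are exponentially many of them. The generic tool is group privacy, whose usual implementation multiplies the noise by $k$.

Charles et al. [6] compare two extremes. Their accountant for example-level sampling (ELS) treats a user as an arbitrary set of at most $k$ examples. User-level sampling (ULS) uses the partition, and gains when a user's gradients partly cancel, a property called *gradient diversity*. Their comparison suggests a broader question: **given whatever is known about who owns which examples, what is the least error of any private algorithm?**

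**Setting.** We describe this knowledge by a public family $\mathcal F$ of subsets of the $N$ example positions, called *units*. An algorithm must hide any change confined to one unit. Privacy is required on all datasets, and accuracy on independent examples.

**Contributions.** First, we give an algorithm for every $\mathcal F$. Its error is bounded by a quantity $\Phi(\mathcal F)$ that depends only on the dimension and on how well the units can be enclosed in containers of small size and small Gaussian width.

Second, we prove that no algorithm does better, for Gaussian mean estimation or for smooth convex optimization with sub-Gaussian gradient noise (Theorem 2). For constant $\varepsilon$ and small inverse-polynomial $\delta$, this holds up to polylogarithmic factors in the error and in $\varepsilon$. The lower bound is our main result. It makes no assumption on the number, sizes, overlaps or symmetries of the units.

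Third, we evaluate $\Phi$ for shared ownership, coarse identifiers and misattributed examples (Proposition 1).

## 2 An Algorithm and Optimal Error for Any Privacy Unit

Throughout, $N\ge2$, $d\ge 1$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and
$$\lambda=\log_2(2Nd/\varepsilon).$$
Let $\mathcal F$ be a nonempty family of subsets of $[N]$. For datasets $X,X'$, let $\operatorname{dist}(X,X')$ be the least number of units whose union contains every position where they differ. It is $\infty$ if there is no such union. An algorithm $\mathcal M$ is **$(\varepsilon,\delta)$-DP for $\mathcal F$** if
$$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$$
for all events $E$ whenever $\operatorname{dist}(X,X')\le1$. Singletons give example-level DP, and a partition gives user-level DP, both under replacement.

**Tasks.** In *mean estimation*, $\mu\sim\mathcal N(0,I_d)$ and the rows of $X$ are independent draws from $\mathcal N(\mu,I_d)$. This is the synthetic task of [6] without variation between users. Let $\operatorname{err}(\mathcal F,\varepsilon,\delta)$ be the infimum of $(\mathbb E\|\mathcal M(X)-\mu\|^2)^{1/2}$ over private algorithms.

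In *convex optimization*, the model $\theta$ lies in the unit ball of $\mathbb R^d$ and the examples $z_i$ are i.i.d. We assume the following.

- Each loss $f(\cdot,z)$ is convex, with an $Nd$-Lipschitz gradient.
- The population loss $F$ satisfies $\|\nabla F\|\le2\sqrt d$.
- At each $\theta$, the noise $\xi=\nabla f(\theta,z)-\nabla F(\theta)$ is 1-sub-Gaussian: $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$.

Let $\operatorname{risk}(\mathcal F,\varepsilon,\delta)$ be the minimax expected excess population loss of private algorithms.

**Covers.** Let $W\subseteq[N]$ be nonempty. A *cover on $W$* is a finite set $\mathcal A\subset[0,1]^W$ such that, for each $S\in\mathcal F$, some $a\in\mathcal A$ equals 1 on $S\cap W$. We call its elements *containers*. Its size and Gaussian width are
$$k(\mathcal A)=\max_{a\in\mathcal A}\|a\|_1,\qquad \omega(\mathcal A)=\mathbb E_{g\sim\mathcal N(0,I)}\sup_{a\in\mathcal A}\langle a,g\rangle .$$
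It is a *$\gamma$-cover* if $k(\mathcal A)\le\gamma|W|$. The **cover complexity** of $\mathcal F$ is
$$\Phi_\gamma=\min\left\{\sqrt d,\ \ \inf_{W,\mathcal A}\left[\sqrt{\frac d{|W|}}+\frac{d\sqrt{k(\mathcal A)}+\sqrt d\,\omega(\mathcal A)}{|W|}\right]\right\},\tag{1}$$
where $\mathcal A$ ranges over $\gamma$-covers on $W$. It is nonincreasing in $\gamma$.

**The algorithm.** We use a standard private test. Set $H=\lfloor(4/\varepsilon)\ln(2/\delta)\rfloor+1$. Thresholding truncated Laplace noise [13] gives probabilities $\pi_0,\pi_1,\dots$ such that $\pi_0=1$, $\pi_j=0$ for $j\ge H$, and $\operatorname{Bern}(\pi_j)$ and $\operatorname{Bern}(\pi_{j+1})$ are $(\varepsilon/2,\delta/2)$-indistinguishable.

Let $L=2H+1$, and let $\mathcal A^{(L)}$ consist of the coordinatewise maxima of $L$ containers. A matrix $Y\in\mathbb R^{W\times d}$ with row mean $\bar y$ is **$\rho$-diverse** if
$$\Big\|\sum_{i\in W}a_i(y_i-\bar y)\Big\|\le\rho\qquad\text{for all }a\in\mathcal A^{(L)}.$$

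> **Algorithm 1: Private gradient descent with containers**
>
> **Inputs:** $W$, $\mathcal A$, $\rho$, number of steps $T$, learning rate $\eta$.
>
> Set $\theta^1=0$ and $\sigma=8\rho\sqrt{2T\ln(2.5/\delta)}/(\varepsilon|W|)$. For $t=1,\dots,T$:
>
> 1. Form the matrix $X^t$ with rows $\nabla f(\theta^t,z_i)$ for $i\in W$.
> 2. Choose a $\rho$-diverse $Y^t$ minimizing $q_t=\operatorname{dist}(X^t,Y^t)$.
> 3. Set $o_t=\bar y^t+\mathcal N(0,\sigma^2I_d)$.
> 4. Project $\theta^t-\eta o_t$ onto the unit ball to obtain $\theta^{t+1}$.
>
> Release $(o_1,\dots,o_T)$ with probability $\pi_{\max_tq_t}$. Otherwise release $\perp$.

**Theorem 1.** *Let $\gamma_-=1/(2L)$. If $\mathcal A$ is a $\gamma_-$-cover, then Algorithm 1 is $(\varepsilon,\delta)$-DP for $\mathcal F$, for every loss and every $\rho$. If every $X^t$ is $\rho$-diverse, it releases the updates of ordinary noisy gradient descent on $W$.*

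Our main result says that, with the best choice of $W$ and $\mathcal A$, this algorithm is essentially optimal.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $N$, $d$, $\mathcal F$, $\varepsilon\in(0,1]$ and $0<\delta\le c\varepsilon^2/(Nd)$. With $\gamma_+=\min\{1,C\varepsilon\lambda\}$,*
$$\frac{\Phi_{\gamma_+}}{C\lambda^{5/2}}\ \le\ \operatorname{err}(\mathcal F,\varepsilon,\delta)\ \le\ \frac{C\ln^{3/2}(1/\delta)}{\varepsilon^2}\,\Phi_{\gamma_-},$$
$$\frac{\Phi_{\gamma_+}}{C\lambda^{6}}\ \le\ \operatorname{risk}(\mathcal F,\varepsilon,\delta)\ \le\ \frac{C\ln^{3/2}(1/\delta)}{\varepsilon^2}\,\Phi_{\gamma_-}.$$

We prove Theorem 1 and the upper bounds in Appendix A, and the lower bounds in Appendix B.

**Tightness.** Let $\varepsilon$ be constant and $\delta$ a sufficiently small inverse polynomial in $Nd$. The two sides use different values of $\gamma$. This costs only a change of privacy budget, since for some $\varepsilon'=\varepsilon/\mathrm{polylog}$ we have $\gamma_+(\varepsilon')\le\gamma_-(\varepsilon)$. Hence
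$$\operatorname{err}(\mathcal F,\varepsilon,\delta)/\mathrm{polylog}\ \le\ \Phi_{\gamma_-}\ \le\ \mathrm{polylog}\cdot\operatorname{err}(\mathcal F,\varepsilon',\delta),$$
and likewise for the risk.

No change of budget is needed if $\Phi_1<d\sqrt{\gamma_-/N}$. Any cover whose value in (1) is below this threshold has $k(\mathcal A)<\gamma_-|W|^2/N\le\gamma_-|W|$. Thus $\Phi_{\gamma_-}=\Phi_1\le\Phi_{\gamma_+}$, and the error and risk are both $\tilde\Theta(\Phi_1)$. The threshold is $\sqrt d/\mathrm{polylog}$ times the non-private error $\sqrt{d/N}$.

## 3 Understanding the Cover Complexity

The choice of $W$ in (1) is contribution bounding, as performed at the start of ELS. The term $d\sqrt{k(\mathcal A)}$ is the familiar user-level cost. The term $\sqrt d\,\omega(\mathcal A)$ pays for not knowing which container holds the protected examples.

**Proposition 1.** *Up to a factor $O(\sqrt{\ln N})$, and after capping at $\sqrt d$, the value of $\Phi_\gamma$ is as follows.*

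*(a) **Shared ownership.** Suppose $\ln|\mathcal F|\le d$, and put $k_W=\max_{S\in\mathcal F}|S\cap W|$. The value is*
$$\min_{W:\ k_W\le\gamma|W|}\ \sqrt{d/|W|}+d\sqrt{k_W}/|W|.$$

*(b) **Coarse identifiers.** Partition $[N]$ into buckets of size $K\le\gamma N$, and let the units be all $k$-subsets of a bucket. The value is*
$$\sqrt{d/N}+\min\big\{d\sqrt k+k\sqrt d,\ d\sqrt K\big\}/N.$$

*(c) **Misattributed examples.** Partition $[N]$ into blocks of size $k$, and let a unit be a block together with any $j$ other examples. If $k+j\le\gamma N$ and $\gamma\le1/16$, the value is*
$$\sqrt{d/N}+\big(d\sqrt{k+j}+j\sqrt d\big)/N.$$

The proof is in Appendix C. Part (a) says that overlap is free when there are at most $e^d$ units. Part (b) shows why containers are needed: the width of $\mathcal F$ itself can overestimate the error polynomially, because protecting a whole bucket can be cheaper. Part (c) says that up to $\min\{k,\sqrt{kd}\}$ of a user's examples can be filed anywhere without changing the user-level rate, up to logarithms.

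## 4 Why No Algorithm Does Better

To prove the lower bound, we extract a good cover from an arbitrary private estimator. There are three ingredients.

**Containers or a planted signal.** Either the units have a cover of small size and width, or we can plant a large nonnegative signal on a random unit while changing the data distribution little (Lemma 1). We obtain the containers from the moment tensors of the least detectable planting.

**Every private estimator has a stable linear part.** Mixing a dataset with fresh Gaussian data preserves adjacency. A combination of logarithmically many such mixtures isolates the linear part $X^\top w$ of the estimator. Privacy then limits how far $X^\top w$ can move between nearby datasets that both have the correct distribution (Lemma 2).

**Feedback makes a planted signal exact.** A planted signal can still be detectable through higher moments. We build the data from coin flips and weaken the signal on each flip, so that its bias given the past is constant. This yields an exact coupling of two Gaussian samples that have different means but, with high probability, differ on few units (Lemma 3).

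## 5 Related Work

### 5.1 Comparison to Charles et al.

Charles et al. [6] give a tight accountant for ELS and compare it with ULS under fixed compute, using add-or-remove adjacency. We take from their work the contrast between arbitrary and known groups, and the role of gradient diversity. Their tightness result concerns the accounting of one algorithm. Ours concerns the error of all algorithms, under replacement adjacency and with no compute constraint.

### 5.2 User-Level DP and Other Privacy Units

The published minimax rates for user-level DP that we know of assume a known partition. They include mean estimation [18, 21], convex optimization [3] and heavy tails [19]. Ghazi et al. [15] give a general reduction to example-level DP in the same setting.

Other units have been studied through specific algorithms, including group privacy [16], examples with several owners [12] and node privacy [5]. Pufferfish [17] is a general language for specifying what to protect. We know of no earlier characterization of the optimal error for all families of units.

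### 5.3 Techniques

**Upper bound.** Algorithm 1 is an instance of propose-test-release [9], close to the deletion-based mechanisms of [2, 14]. Diversity is a form of resilience [24].

**Lower bound.** The second moment in Lemma 1 is standard in combinatorial testing [1]. The lemma is analogous to hypergraph container theorems [4] and to the duality between spread measures and covers [11], though it uses neither. The interpolation in Lemma 2 follows Pisier's bound on the Gaussian projection [23]. Posterior resampling is used for a related purpose in [20]. Lemma 3 is inspired by the innovation process of filtering theory, as it appears in Kyle's model of insider trading [22].

## 6 Discussion

For the tasks studied here, one design is near-optimal for every privacy unit: bound contributions, enclose units in containers, and calibrate noise to the diversity of gradients within containers. Information about ownership is useful to the extent that it improves the best cover.

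**Limitations.** Step 2 of Algorithm 1 may take exponential time, and we do not compare methods at fixed compute. The bounds differ polynomially in $1/\varepsilon$, so they are not tight for polynomially small $\varepsilon$. The family $\mathcal F$ must be public. Theorem 1 applies to correlated examples, but our optimality claims assume independence.

## A Privacy and Utility of Algorithm 1

We use three facts about the Gaussian width of a bounded set $\mathcal B$ [25, Chapters 7–8].

- **(F1) Sudakov–Fernique.** A $K$-Lipschitz image of $\mathcal B$ has width at most $K\omega(\mathcal B)$.
- **(F2) Chevet.** The set $\{bu^\top:b\in\mathcal B,\ u\in\mathbb R^d,\ \|u\|=1\}$ has width $O(\omega(\mathcal B)+\sqrt d\sup_{\mathcal B}\|b\|)$.
- **(F3) Talagrand.** If $\xi$ is 1-sub-Gaussian and $x\ge1$, then $\sup_{\mathcal B}\langle b,\xi\rangle=O(\omega(\mathcal B)+x\sup_{\mathcal B}\|b\|)$ with probability at least $1-2e^{-x^2}$.

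**Proof of Theorem 1.** The conditions in Step 2 are semialgebraic, so $Y^t$ can be chosen measurably. If $X^t$ is diverse, then $q_t=0$ and $Y^t=X^t$. This gives the second claim.

Let $Y,Y'$ be diverse with $\operatorname{dist}(Y,Y')\le L$. Some $a\in\mathcal A^{(L)}$ equals 1 on all rows where they differ, so $|W|(\bar y-\bar y')=\sum_ia_i(y_i-y_i')$. Rearranging,
$$(|W|-\|a\|_1)(\bar y-\bar y')=\sum_ia_i(y_i-\bar y)-\sum_ia_i(y'_i-\bar y').$$
Since $\|a\|_1\le|W|/2$, we get $\|\bar y-\bar y'\|\le4\rho/|W|$.

Fix two adjacent datasets. Given $o_1,\dots,o_{t-1}$, their scores $q_t,q_t'$ differ by at most 1 or are both infinite. If both are at most $H$, the selected matrices are within distance $2H+1=L$, so their means differ by at most $4\rho/|W|$. Otherwise both scores are at least $H$, and both runs release $\perp$ whatever happens next. In that case we may replace both means by 0 from this step onward, without changing either released distribution.

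The modified transcripts are adaptive compositions of $T$ Gaussian mechanisms with sensitivity $4\rho/|W|$. They are no more distinguishable than one such mechanism with sensitivity $4\rho\sqrt T/|W|$ [8]. By the choice of $\sigma$, they are $(\varepsilon/2,\delta/2)$-indistinguishable. Given the transcript, so are the final tests. Basic composition completes the proof. ∎

**Proof of the upper bounds in Theorem 2.** Outputting 0 gives error $\sqrt d$ and excess loss $O(\sqrt d)$. It remains to treat a $\gamma_-$-cover, of size $k$ and width $\omega$. Note that $\lambda=O(\ln(1/\delta))=O(L)$.

Let $P$ be the projection of $\mathbb R^W$ orthogonal to the all-ones vector. The map $(a^1,\dots,a^L)\mapsto P\max_ja^j$ is 1-Lipschitz. By (F1), the set $P\mathcal A^{(L)}$ has width at most $L\omega$. Its elements have norm at most $\sqrt{Lk}$. By (F2) and (F3), a matrix of independent rows with a common mean and 1-sub-Gaussian noise is
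$$O\big(L\omega+\sqrt{Lk}\,(\sqrt d+x)\big)\text{-diverse}\tag{2}$$
with probability at least $1-2e^{-x^2}$. Take $\rho=C'(L\omega+\sqrt{Lkd\lambda})$ for a large constant $C'$. Then
$$\sigma\sqrt{d/T}=O\left(\frac{\ln^{3/2}(1/\delta)}{\varepsilon^2}\cdot\frac{d\sqrt k+\sqrt d\,\omega}{|W|}\right).\tag{3}$$

*Mean estimation.* Run one step with the examples themselves as rows. By (2), outside an event of probability $N^{-2}$ that is independent of $\mu$, the output is the mean over $W$ plus $\mathcal N(0,\sigma^2I_d)$.

Replace $\perp$ by 0 and project onto the ball of radius $R=\sqrt d+2\sqrt{\ln N}$. Projection adds at most $(\|\mu\|-R)_+$ to the error. By Gaussian concentration, this has second moment at most $2N^{-2}$. The exceptional event contributes $O(R^2/N^2)=O(d/N)$ to the squared error. The total error is $O(\sqrt{d/|W|}+\sigma\sqrt d)$, and (3) applies.

*Convex optimization.* Take a $1/(N^2d)$-net of the unit ball, of cardinality $e^{O(d\lambda)}$. At each net point, apply (2), and apply (F3) to the mean gradient, both with $x=O(\sqrt{d\lambda})$. Moving to the nearest net point changes each gradient by at most $1/N$. It therefore changes a container sum by at most $2\|a\|_1/N\le2\sqrt{Lk}$.

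Thus, with probability at least $1-N^{-2}$, the gradient matrix is $\rho$-diverse at every $\theta$, and its mean is within $b=O(\sqrt{d\lambda/|W|})$ of $\nabla F(\theta)$. Condition on such a dataset. For every $\theta^*$ in the ball, projected gradient descent satisfies
$$\sum_t\langle o_t,\theta^t-\theta^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|o_t\|^2.$$
Optimizing $\eta$, the average iterate has expected excess loss at most
$$2b+(2\sqrt d+b+\sigma\sqrt d)/\sqrt T.$$
Set $T=N$ and apply (3). The exceptional event contributes $O(\sqrt d/N^2)$. ∎

## B Tight Lower Bounds

We prove the following statement, which allows a prior of any scale $\tau\le 1$. The case $\tau=1$ is the first lower bound in Theorem 2.

**Theorem 3.** *Take $c,C,\delta,\gamma_+$ as in Theorem 2. Let $\tau\in(0,1]$, let $\mu\sim\mathcal N(0,\tau^2I_d)$, and let $X$ have independent $\mathcal N(\mu,I_d)$ rows. If $\mathcal M$ is $(\varepsilon,\delta)$-DP for $\mathcal F$, then*
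$$\big(\mathbb E\|\mathcal M(X)-\mu\|^2\big)^{1/2}\ge\frac{\min\{\tau\sqrt d,\ \Phi_{\gamma_+}\}}{C\lambda^{5/2}}.$$

We call the distribution of $(\mu,X)$ the *task law*. We first prove three lemmas.

### B.1 Containers or a Planted Signal

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $W\subseteq[N]$ be nonempty, $w\in[1,\infty)^W$ and $\Delta,\kappa>0$. Let $V$ be the set of $s\in[0,\infty)^W$ that are supported in a unit and satisfy $\langle w,s\rangle=\Delta$. At least one of the following holds.*

*(i) Some probability measure $\nu$ on $V$ satisfies $\mathbb E_{s,s'\sim\nu}\,e^{\langle s,s'\rangle}\le e^\kappa$, where $s,s'$ are independent.*

*(ii) Some cover $\mathcal A$ on $W$ has $k(\mathcal A)\le64\Delta^2/\kappa$ and $\omega(\mathcal A)\le C_0\Delta\sqrt\lambda$.*

**Proof.** If $V$ is empty, no unit meets $W$, and $\{0\}$ is a cover. Otherwise $V$ is compact, and some $\nu$ minimizes $\mathcal E=\mathbb Ee^{\langle s,s'\rangle}$. Suppose that (i) fails, so $\mathcal E>e^\kappa$.

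*Moment tensors.* Moving an infinitesimal mass to any $s\in V$ cannot decrease $\mathcal E$. Hence $\int e^{\langle s,s'\rangle}d\nu(s')\ge\mathcal E$. With $M_t=\int s'^{\otimes t}d\nu(s')$, this reads
$$\sum_{t\ge1}\frac{\langle s^{\otimes t},M_t\rangle}{t!}\ \ge\ \mathcal E-1=\sum_{t\ge1}\frac{\|M_t\|^2}{t!},$$
where tensors carry the Euclidean norm. Each $M_t$ is nonzero and has nonnegative entries. Put $U_t=M_t/\|M_t\|$. Cauchy–Schwarz gives
$$\sum_{t\ge1}\frac{\langle s^{\otimes t},U_t\rangle^2}{t!}\ \ge\ \mathcal E-1>e^\kappa-1\qquad\text{for all }s\in V.\tag{4}$$

*From tensors to vectors.* For a string $p$ of at most $t$ indices, let $U_t[p]$ be the slice whose first indices are fixed to $p$. For $|p|<t$, define
$$u_{t,p}(i)=\|U_t[p,i]\|/\|U_t[p]\|,$$
with $u_{t,p}=0$ if the denominator vanishes. These vectors are nonnegative and have norm at most 1. For each $t$ they form a set $\mathcal U_t$ with $|\mathcal U_t|\le N^t$.

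Since $U_t$ is nonnegative, the ratios telescope:
$$U_t(i_1,\dots,i_t)=\prod_{j=1}^tu_{t,(i_1,\dots,i_{j-1})}(i_j).$$
Put $u_0=\sum_{t\ge1}2^{-t}u_{t,\emptyset}$ and $m_t(s)=\max_{u\in\mathcal U_t}\langle s,u\rangle$. Summing over $i_t$, then $i_{t-1}$, and so on, gives
$$0\le\langle s^{\otimes t},U_t\rangle\le\langle s,u_{t,\emptyset}\rangle\,m_t(s)^{t-1}\le2^t\langle s,u_0\rangle\,m_t(s)^{t-1}.$$

We claim that every $s\in V$ satisfies
$$\langle s,u_0\rangle>\tfrac14\sqrt\kappa\qquad\text{or}\qquad m_t(s)>\tfrac14\sqrt{\kappa+t}\ \text{ for some }t.\tag{5}$$
Otherwise the left side of (4) is at most
$$\sum_{t\ge1}\frac{\kappa(\kappa+t)^{t-1}}{4^t\,t!}=e^{\kappa y}-1,$$
where $y\in(0,1)$ solves $ye^{-y}=1/4$. The identity is Lagrange inversion. This contradicts (4).

*From vectors to containers.* Let $\mathcal K$ be the closed convex hull of the vectors
$$4\Delta\left(\frac{u_0}{\sqrt\kappa}+\frac u{\sqrt{\kappa+t}}\right),\qquad t\ge1,\ u\in\mathcal U_t.$$
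Its elements are nonnegative and have norm at most $8\Delta/\sqrt\kappa$. The common term $u_0$ does not affect the width, and
$$\Pr\big[\exists t,\ \exists u\in\mathcal U_t:\ \langle u,g\rangle>x\sqrt t\big]\le\sum_{t\ge1}\big(Ne^{-x^2/2}\big)^t.$$
Integrating this tail gives $\omega(\mathcal K)=O(\Delta\sqrt\lambda)$.

By (5), $\max_{b\in\mathcal K}\langle s,b-w\rangle\ge0$ for each $s\in V$. For a unit $S$ meeting $W$, the elements of $V$ supported in $S$ form a simplex. The minimax theorem therefore gives one $b_S\in\mathcal K$ with $b_S\ge w\ge1$ on $S\cap W$.

Apply $\phi(x)=\min\{1,\max\{0,2x-1\}\}$ to each coordinate of each $b_S$. The resulting vectors form a cover. Since $\phi(x)\le x^2$, its size is at most $64\Delta^2/\kappa$. Since $\phi$ is 2-Lipschitz, (F1) bounds its width by $2\omega(\mathcal K)$. ∎

### B.2 The Linear Part of a Private Estimator

**Lemma 2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP for $\mathcal F$, with $\mathbb E\|\mathcal M(X)-\mu\|^2\le\alpha^2d$. There is $w\in\mathbb R^N$ satisfying*
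$$\|w\|^2+\tau^2\Big(1-\sum_iw_i\Big)^2\le\alpha^2\tag{6}$$
*with the following property. Suppose that:*

- *$(\mu,X)$ and $(\mu',X')$ each have the task law, and $\|\mu'-\mu\|\le b$;*
- *$v$ is uniform on the unit sphere and independent of $(\mu,X)$;*
- *$\Pr[\operatorname{dist}(X,X')>r]\le p$ for an integer $r$ with $1\le r\le2/\varepsilon$.*

*Then, for an absolute constant $C_1$,*
$$\big|\mathbb E\langle(X'-X)^\top w,v\rangle\big|\le C_1\lambda\Big(r\varepsilon\alpha+\sqrt{r\delta+p}\,(\alpha\sqrt d+b)\Big).\tag{7}$$

**Proof.** Apply a uniformly random orthogonal map to all examples, and its inverse to the output. This preserves privacy and error. We may therefore assume that $h(X)=\mathbb E[\mathcal M(X)\mid X]$ commutes with orthogonal maps.

Expand $h=\sum_{j\ge0}h_j$ by Hermite degree with respect to the Gaussian law of $X$. The linear part also commutes with orthogonal maps, so $h_1(X)=X^\top w$ for some $w$. Since $\mathbb E[\mu\mid X]$ is linear,
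$$\mathbb E\|X^\top w-\mu\|^2+\sum_{j\ne1}\mathbb E\|h_j\|^2=\mathbb E\|h(X)-\mu\|^2\le\alpha^2d.$$
The first term is $d$ times the left side of (6).

*Isolating the linear part.* Let $(\tilde\mu,\tilde X)$ be an independent draw from the task law. For $|t|\le1$, define
$$(\mu_t,X_t)=t(\mu,X)+\sqrt{1-t^2}\,(\tilde\mu,\tilde X).$$
Define $(\mu'_t,X'_t)$ using the same $(\tilde\mu,\tilde X)$. Both pairs have the task law, and $\operatorname{dist}(X_t,X_t')\le\operatorname{dist}(X,X')$. Mehler's formula gives $\mathbb E[h(X_t)\mid X]=\sum_jt^jh_j(X)$.

Let $D=\lceil\lambda\rceil$. The Riesz interpolation formula [26] expresses the derivative at 0 of a trigonometric polynomial of degree at most $D$ as a fixed combination of its values, with coefficients of total absolute value $D$. Apply it to $q(\frac12\sin\vartheta)$. We obtain nodes $|t_l|\le1/2$ and coefficients with $\sum_l|c_l|=2D$ such that
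$$q'(0)=\sum_lc_lq(t_l)\qquad\text{for all polynomials $q$ of degree at most }D.$$
Consequently,
$$\sum_lc_l\,\mathbb E[h(X_{t_l})\mid X]=X^\top w+\zeta(X),\qquad(\mathbb E\|\zeta\|^2)^{1/2}\le2D2^{-D}\alpha\sqrt d\le D\varepsilon\alpha.\tag{8}$$
The same holds for $X'$, since it has the same law.

*Using privacy.* Fix $t$ and condition on everything except the coins of $\mathcal M$. Let $P,Q$ be the laws of $\mathcal M(X_t),\mathcal M(X'_t)$. By group privacy they are $(r\varepsilon,\delta_*)$-indistinguishable, where $\delta_*=e^2r\delta$ if the distance is at most $r$, and $\delta_*=1$ otherwise. Thus
$$|Q-P|\le(e^{r\varepsilon}-1)P+R,\qquad R=(Q-e^{r\varepsilon}P)_++(e^{-r\varepsilon}P-Q)_+.$$
The measure $R$ is at most $P+Q$ and has mass at most $2\delta_*$.

Let $\psi(y)=\langle y-\mu_t,v\rangle$. Independence of $v$ gives $\mathbb E\int\psi^2dP\le\alpha^2$. Accuracy on $X_t'$ gives $\mathbb E\int\psi^2dQ\le(\alpha\sqrt d+b)^2$. By Cauchy–Schwarz,
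$$\big|\mathbb E\langle h(X_t')-h(X_t),v\rangle\big|\le\mathbb E\int|\psi|\,d|Q-P|=O\Big(r\varepsilon\alpha+\sqrt{r\delta+p}\,(\alpha\sqrt d+b)\Big).$$
Summing over the nodes and using (8) proves (7). ∎

### B.3 An Exact Coupling

Fix $\beta>0$ and $\gamma\in(0,1]$. Call $W\subseteq[N]$ **cheap** if it is empty, or has a $\gamma$-cover of width at most $2C_0\beta\sqrt\lambda\,|W|$.

**Lemma 3.** *Suppose no nonempty subset of $B\subseteq[N]$ is cheap. Let $m\in\mathbb R^d$ with $\|m\|\le\beta$, and let $r\ge1$ be an integer. There is a coupling of $\mathcal N(0,I_d)^{\otimes B}$ and $\mathcal N(m,I_d)^{\otimes B}$ under which the distance exceeds $r$ with probability at most $2Ne^{-\gamma r/1024}$.*

**Proof.** For each nonempty $W\subseteq B$, apply Lemma 1 with
$$w=\mathbf 1,\qquad\Delta=2\beta|W|,\qquad\kappa=\frac{64\Delta^2}{\gamma|W|}.$$
Alternative (ii) would make $W$ cheap. Hence there is a measure $\nu_W$ as in (i).

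Fix an integer $n\ge(2\beta N)^2$. We give each row $i\in B$ a list of pairs of signs, built over $r$ phases. In each phase, $W$ denotes the set of rows that have fewer than $n$ pairs at its start. If $W$ is empty we stop.

*One phase.* Draw a fresh $s\sim\nu_W$. Independently for each $(i,t)\in W\times[n]$, draw a pair of signs $(y^0_{it},y_{it})$ with means $0$ and $s_i/\sqrt n$. Make the two signs equal if $s_i=0$.

Visit the positions $(i,t)$ in a fixed order. Let $u_{it}$ be the conditional mean of $s_i$ given $W$ and the earlier signs $y$ of this phase. If $u_{it}<\beta$, do nothing. Otherwise append one pair to row $i$:

- with probability $\beta/u_{it}$, append $(y^0_{it},y_{it})$;
- with the remaining probability, append two copies of a fresh fair sign.

After $r$ phases, keep the first $n$ pairs of each row. Fill any missing slots independently, with signs of means $0$ and $\beta/\sqrt n$.

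*The marginals are exact.* Each appended second sign has conditional mean
$$\frac\beta{u_{it}}\cdot\frac{u_{it}}{\sqrt n}=\frac\beta{\sqrt n}$$
given all earlier signs $y$ and all earlier appended second signs. The same information determines which slot it fills. The second signs therefore form an i.i.d. array.

Each first sign is fair given the entire past, including $s$. So the first signs also form an i.i.d. array. If no slot was missing, the two arrays agree outside the supports of the $r$ signals, and these lie in $r$ units.

*A phase fills many slots.* Given $W$, let $P_y$ be the law of the array $y$, and let $P_0$ be uniform. Then
$$\mathrm{KL}(P_y\|P_0)\le\ln\mathbb E_{P_0}\Big(\frac{dP_y}{dP_0}\Big)^2=\ln\mathbb E_{s,s'}\prod_i\Big(1+\frac{s_is'_i}n\Big)^n\le\kappa.$$
The chain rule and Pinsker's inequality give $\sum_{i,t}\mathbb Eu_{it}^2\le2\kappa n$. Also $\sum_{i,t}\mathbb Eu_{it}=n\Delta$, and positions with $u_{it}<\beta$ contribute at most half of this sum. By Cauchy–Schwarz, the expected number of appended pairs is at least
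$$\frac{(n\Delta/2)^2}{2\kappa n}=\frac{\gamma n|W|}{512}.$$

Let $\Psi=\sum_{i\in W}(2n-\ell_i)$, where $\ell_i$ is the length of list $i$. Then $n|W|\le\Psi\le2n|W|$. A row receives at most $n$ pairs per phase, so $\Psi$ falls by at least the number of pairs appended. Its expectation therefore shrinks by a factor $1-\gamma/1024$ in each phase. By Markov's inequality, a slot is missing after $r$ phases with probability at most $2Ne^{-\gamma r/1024}$.

*Passing to Gaussians.* Divide the row sums by $\sqrt n$ and let $n\to\infty$ along a weakly convergent subsequence. We obtain a coupling $(g,g')$ of $\mathcal N(0,I_B)$ and $\mathcal N(\beta\mathbf 1,I_B)$. The set of pairs at distance at most $r$ is closed, so the probability bound survives the limit.

Finally, put $t=\|m\|/\beta$ and let $\tilde g$ be an independent standard Gaussian vector. Use $tg+\sqrt{1-t^2}\,\tilde g$ and $tg'+\sqrt{1-t^2}\,\tilde g$ as the components of the rows along $m$. Use identical standard Gaussian components orthogonal to $m$. ∎

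### B.4 Proof of Theorem 3

Write the error of $\mathcal M$ as $\alpha\sqrt d$, where $\alpha>0$ because $X$ does not determine $\mu$. Set $\gamma=\gamma_+$ and $\beta=C_2\lambda^2\alpha$, where $C_2=256\max\{C_1,1\}$. If $\beta\ge\tau$, we are done. Assume $\beta<\tau$. We will show that
$$\Phi_\gamma=O(\beta\sqrt{\lambda d}).\tag{9}$$
Take $w$ from Lemma 2, and write $w(E)=\sum_{i\in E}w_i$. By (6), $w([N])\ge3/4$.

A disjoint union of cheap sets is cheap, because sizes and widths add under products of covers. Let $A$ be a maximal cheap set and let $B=[N]\setminus A$. Then no nonempty subset of $B$ is cheap.

If $|A|\ge d/\beta^2$, inserting the cover on $A$ into (1) gives
$$\Phi_\gamma\le\beta+\beta\sqrt d+2C_0\beta\sqrt{\lambda d},$$
which is (9). So assume $|A|<d/\beta^2$.

**Step 1: $|w(B)|\le1/4$.** If $\gamma=1$, the cover $\{\mathbf 1\}$ makes $[N]$ cheap, and $B$ is empty. We may therefore assume $\gamma=C\varepsilon\lambda$. Put $r=\lfloor1/\varepsilon\rfloor$. For $C$ large in terms of $c$, the failure probability $p$ in Lemma 3 is at most $c2^{-\lambda}$. Hence $r\delta+p\le3c2^{-\lambda}$.

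Given the rows $X_A$, the mean $\mu$ has law $\mathcal N(\hat\mu,\varsigma^2I_d)$, where
$$\varsigma^2=(|A|+\tau^{-2})^{-1}\ge\beta^2/(2d).$$
Choose $\varphi\in[0,\pi/2]$ with $\varsigma\sqrt d\sin\varphi=\beta/8$. For a fresh $g\sim\mathcal N(0,I_d)$, set
$$v=g/\|g\|,\qquad\mu''=\hat\mu+\cos\varphi\,(\mu-\hat\mu)+\varsigma\sin\varphi\;g.$$
Let $\mu'=\mu''$ if $\|\mu''-\mu\|\le\beta$, and $\mu'=\mu$ otherwise. The pair $(\mu,\mu'')$ is exchangeable given $X_A$. Therefore $(\mu',X_A)$ has the same law as $(\mu,X_A)$.

Since $\mathbb E\|g\|\ge\sqrt{2d/\pi}$, we have $\mathbb E\langle\mu''-\mu,v\rangle\ge\sqrt{2/\pi}\,\beta/8$. Moreover,
$$\mathbb E\|\mu''-\mu\|^2=2(1-\cos\varphi)\varsigma^2d\le\beta^2/32.$$
Truncation thus loses at most $\beta/32$, which leaves $\mathbb E\langle\mu'-\mu,v\rangle\ge\beta/16$.

Set $X'_A=X_A$. Given $(\mu,X_A,g)$, draw $X_B$ and $X_B'$ with means $\mu$ and $\mu'$ by translating the coupling of Lemma 3. The hypotheses of Lemma 2 hold with $b=\beta$, and
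$$\mathbb E\langle(X'-X)^\top w,v\rangle=w(B)\,\mathbb E\langle\mu'-\mu,v\rangle.$$
So (7) gives
$$\frac{|w(B)|\,\beta}{16}\le C_1\lambda\Big(2\alpha+\beta\sqrt{3c2^{-\lambda}}\Big)\le\frac\beta{64}.$$
The last inequality holds for a small absolute $c$, since $\lambda2^{-\lambda/2}$ is bounded.

**Step 2: choosing $W$.** We now know $w(A)\ge1/2$. Sort the entries of $w$ on $A$ in decreasing order. Since $\sum_{j\le N}1/j\le\lambda$, for some $j$ the $j$th entry is at least $1/(2\lambda j)$. Let $W\subseteq A$ consist of the first $j$ positions. Then $\tilde w=2\lambda|W|\,w$ is at least 1 on $W$. By (6),
$$\sqrt{d/|W|}\le2\lambda\alpha\sqrt d.\tag{10}$$

**Step 3: finding the cover.** Put $\eta=8C_1\lambda\varepsilon\alpha$. Apply Lemma 1 on $W$ with weights $\tilde w$, mass $\Delta=2\lambda|W|\eta$ and $\kappa=d/4$. Every $s\in V$ then satisfies $\langle w,s\rangle=\eta$.

Suppose alternative (i) holds. Independently draw $\mu$, a standard Gaussian matrix $Z\in\mathbb R^{N\times d}$, a uniform unit vector $v$, and $s\sim\nu$ extended by zero. Put $Y=Z+sv^\top$.

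Draw $(s^*,v^*)$ afresh from the conditional law of $(s,v)$ given $Y$, and set $Z'=Y-s^*v^{*\top}$. The triple $(Y,s^*,v^*)$ has the law of $(Y,s,v)$, so $Z'$ is standard Gaussian. Thus $X=Z+\mathbf 1\mu^\top$ and $X'=Z'+\mathbf 1\mu^\top$, each paired with $\mu$, have the task law. They are at distance at most 2, and
$$\mathbb E\langle(X'-X)^\top w,v\rangle=\eta\big(1-\mathbb E\|\mathbb E[v\mid Y]\|^2\big).$$

For fixed $v$, the likelihood ratio of $Y$ to a standard Gaussian matrix has second moment $\mathbb E_{s,s'}e^{\langle s,s'\rangle}\le e^\kappa$. Hence the mutual information satisfies $I(v;Y)\le\kappa$. The sphere satisfies $\mathbb Ee^{\langle u,v\rangle}\le e^{\|u\|^2/(2d)}$, so the variational formula for KL divergence gives
$$\mathbb E\|\mathbb E[v\mid Y]\|^2\le2I(v;Y)/d\le1/2.$$
Lemma 2 with $r=2$ and $p=b=0$ now yields
$$\eta/2\le C_1\lambda\big(2\varepsilon\alpha+\sqrt{2\delta d}\,\alpha\big)\le3C_1\lambda\varepsilon\alpha.$$
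This contradicts the choice of $\eta$.

So alternative (ii) holds. Our constants give $\Delta\le\varepsilon\beta|W|/16$. Since $|W|\le|A|<d/\beta^2$, the cover satisfies
$$k(\mathcal A)\le\frac{\varepsilon^2\beta^2|W|^2}d\le\varepsilon^2|W|\le\gamma|W|,\qquad\omega(\mathcal A)\le C_0\beta\sqrt\lambda\,|W|.$$
It is therefore a $\gamma$-cover. Inserting these bounds and (10) into (1) proves (9). ∎

### B.5 The Lower Bound for Convex Optimization

Let $R=\Phi_{\gamma_+}\le\sqrt d$. Consider the loss
$$f(\theta,x)=\tfrac R2\|\theta\|^2-\langle\theta,x\rangle,\qquad x\sim\mathcal N(\mu,I_d).$$
For $\|\mu\|\le R$, this instance satisfies our assumptions, and its excess loss is $\|R\theta-\mu\|^2/(2R)$.

Let a private algorithm output $\hat\theta$ with worst-case expected excess loss $\mathcal R$. Use $R\hat\theta$ as a mean estimator under the prior with $\tau=R/(C_3\sqrt{d\lambda})$. When $\|\mu\|>R$, its error is at most $2\|\mu\|$. By Cauchy–Schwarz and Gaussian concentration, its mean squared error is at most
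$$2R\mathcal R+4\,\mathbb E\big[\|\mu\|^2\mathbf 1\{\|\mu\|>R\}\big]\le2R\mathcal R+7\tau^2d\,e^{-(C_3-1)^2\lambda/4}.$$
Theorem 3 bounds the same quantity below by $\tau^2d/(C^2\lambda^5)$. For a large absolute $C_3$, it follows that $\mathcal R=\Omega(R/\lambda^6)$. Enlarging $C$ completes the proof of Theorem 2. ∎

## C Proof of Proposition 1

A collection of $M$ indicators of sets of size at most $k$ has width at most $\sqrt{2k\ln M}$. This gives all three upper bounds.

- For (a), use the indicators of the sets $S\cap W$.
- For (b), use either the units or the buckets.
- For (c), use the coordinatewise maxima of a block indicator and a $j$-set indicator. By (F1), the width is at most $(\sqrt k+j)\sqrt{2\ln N}$.

Every cover on $W$ has size at least $k_W$, which proves the lower bound in (a). For (b) and (c) we use two observations.

*We may take $W=[N]$.* Both families are invariant under a transitive group of permutations. Given a cover on $W$, choose a container $a_S$ for each unit and extend it by zero. Set
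$$a'_S(i)=\frac N{|W|}\,\mathbb E_\pi\,a_{\pi(S)}(\pi(i)),$$
with $\pi$ uniform in the group. These vectors form a cover on $[N]$. Its size and width are at most $N/|W|$ times the original ones. It is therefore still a $\gamma$-cover, and its value in (1) is no larger.

*A planted signal bounds every cover.* Let $s\ge0$ be a random vector supported in a unit, with $\|s\|_1=\Delta$ and $\mathbb Ee^{\langle s,s'\rangle}\le e^\kappa$. The function $h(y)=\max_{a\in\mathcal A}\langle a,y\rangle$ is $\sqrt{k(\mathcal A)}$-Lipschitz. Choosing a container for the support of $s$ shows that $\mathbb Eh(s+g)\ge\Delta$. The law of $s+g$ has KL divergence at most $\kappa$ from that of $g$. Gaussian concentration and the variational formula give
$$\Delta\le\omega(\mathcal A)+\sqrt{2\kappa\,k(\mathcal A)}.\tag{11}$$

For (b), put $\Delta=\min\{k,\sqrt{Kd}\}$ and $t=\Delta/k\le1$. Let $s=t\mathbf 1_S$ for a uniform $k$-subset $S$ of a fixed bucket. Hoeffding's comparison of sampling with and without replacement gives
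$$\mathbb Ee^{\langle s,s'\rangle}\le\Big(1+\frac kK(e^{t^2}-1)\Big)^k\le e^{2\Delta^2/K}\le e^{2d}.$$
By (11), $\omega(\mathcal A)+2\sqrt{d\,k(\mathcal A)}\ge\min\{k,\sqrt{Kd}\}$. Together with $k(\mathcal A)\ge k$, this proves (b).

For (c), let $s$ be the indicator of a uniform $j$-subset of $[N]$. The same computation allows $\kappa=2j^2/N$. Since $k(\mathcal A)\le N/16$, inequality (11) gives $\omega(\mathcal A)\ge j/2$. Together with $k(\mathcal A)\ge k+j$, this proves (c). ∎
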